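# Multi-Apartment Rent Division Beyond Quasi-Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-apartment rent division, $n$ roommates must select one of $m$ apartments, assign its rooms and split its rent. For quasi-linear utilities, Procaccia, Schiffer and Zhang proved that a *negotiated envy-free* solution always exists and that linear objectives can be optimized over such solutions in polynomial time. We extend both theorems beyond quasi-linearity. Existence holds for closed ordinal preferences, which need not be monotone or transitive, provided that all players are compensable or all are miserly. For decreasing piecewise-linear utilities with slopes bounded away from zero and infinity, we give an additive PTAS when the number of non-quasi-linear players is constant, and an additive FPTAS when $n$ is constant. Both return exactly fair solutions. Unless P = NP, neither scheme can be upgraded (to an FPTAS and an exact polynomial algorithm, respectively), and the unrestricted problem has no PTAS.

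## 1 Introduction

Rent division asks how a group of roommates should allocate the rooms of an apartment and share its cost. The usual goal is *envy-freeness*: at the posted prices, nobody wants another person's room. Most algorithms for the problem assume *quasi-linear* utilities, under which every additional dollar of rent hurts equally. Existence does not depend on that assumption. Envy-free solutions exist for broad classes of preferences (Svensson, 1983; Alkan et al., 1991; Su, 1999), including those of tenants on a tight budget.

Procaccia, Schiffer and Zhang (2025), henceforth PSZ, added the decision of which apartment to rent. Their players begin with an envy-free division of every candidate apartment. They then trade rent across apartments, keeping each player's total fixed, until everyone favors the same one. The outcome is called *negotiated envy-free*. The main results of PSZ are that such an outcome exists and that one can optimize over all such outcomes in polynomial time (Theorems 4.8 and 4.9 of the arXiv version). Both results assume quasi-linearity, which PSZ list as a limitation.

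The assumption matters to their argument, because it identifies the apartment to rent as the one with the highest welfare. A single budget-conscious player is enough to break this.

**Example 1.1.** Two apartments each cost 1000 and each have two identical rooms. The table gives the value of a room. Player 2 is quasi-linear. For player 1, every dollar of rent above 500 costs three units of utility.

| | Apartment 1 | Apartment 2 |
|---|---|---|
| Player 1 | 800 | 500 |
| Player 2 | 500 | 700 |

Envy-freeness prices every room at 500, so apartment 1 has total utility 300 and apartment 2 has total utility 200. After negotiation, player 1 pays $500+x$ in apartment 1 and $500-x$ in apartment 2. She accepts apartment 1 only if $x\le 75$, while player 2 accepts it only if $x\ge 100$. They can never agree on apartment 1, but they agree on apartment 2 for every $x\in[75,100]$.

We ask whether agreement is always possible, and whether a good agreement can be found efficiently.

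### 1.1 Our Contributions

Our first result is that negotiated envy-freeness needs no utility functions (Theorem 3.1). A player's choices may be non-monotone and intransitive, and may depend on the prices of all rooms. We assume only that preferences are closed and that the players are all *compensable* or all *miserly*. The first case includes quasi-linear players. In the second case, all rents can be kept non-negative. The proof rests on a covering lemma for transportation polytopes.

Our second result extends the optimization theorem to decreasing piecewise-linear utilities, for the same objectives as PSZ (Theorem 4.3). Let $k$ be the number of players who are not quasi-linear, so that their theorem is the case $k=0$. Together with our lower bounds (Theorem 4.4), we obtain the following classification.

| Regime | Algorithm | Impossible unless P = NP |
|---|---|---|
| $k=0$, or $k$ and $m$ constant | exact, polynomial time | |
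| $n$ constant | FPTAS | exact polynomial time, even for $n=4$, $k=1$ |
| $k$ constant | PTAS | FPTAS, even for $k=1$ |
| unrestricted | | PTAS, even for $m=4$ |

The approximation schemes assume slopes in $[-L,-1/L]$ for a constant $L$. Their error is additive, relative to the scale of the utilities, and affects only the objective. The fairness conditions hold exactly.

### 1.2 Related Work

The closest work is that of PSZ, whose model and fairness notion we adopt. Their optimization theorem builds on the single-apartment algorithm of Gal et al. (2017). We know of no earlier results on negotiated envy-freeness outside the quasi-linear setting.

For a single apartment, Su (1999) proves existence for miserly tenants, and Velez (2016) and Segal-Halevi (2022) prove it for compensable tenants. Our assumptions adapt theirs. Nyman et al. (2020) consider several houses that are all rented, so the players need not agree on one. Creating unanimity through personalized prices is the idea behind Lindahl equilibrium (Foley, 1970). Balanced prices that make a player indifferent among alternatives, which we use in Section 4.1, also appear in the mechanism of Echenique and Núñez (2022).

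On the algorithmic side, Procaccia et al. (2018) and Gangam et al. (2025) handle hard budgets. Arunachaleswaran et al. (2022) compute approximately envy-free solutions for piecewise-linear utilities, and exact ones when the slopes come from a fixed finite set. Velez (2022) computes maximin solutions under soft budgets, but does not treat general linear objectives. All of these papers concern one apartment.

Our algorithms use several standard tools: the lattice of equilibrium prices (Shapley and Shubik, 1971), disjunctive programming (Balas, 1998), derandomized rounding (Raghavan, 1988), and approximate Pareto sets (Papadimitriou and Yannakakis, 2000).

## 2 Model

There are $n\ge2$ players and $m$ apartments. Apartment $j$ has a set $S_j$ of $n$ rooms and a rent $R_j$. An *assignment* $A$ consists of bijections $A_j:[n]\to S_j$. A *price matrix* $P$ gives every room a real price, with $\sum_{r\in S_j}P(r)=R_j$ for each $j$.

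For each non-empty set $S$ of rooms and each price matrix $P$, player $i$ has a non-empty set $D_i(S,P)\subseteq S$ of *best rooms*. We always assume that preferences are *closed*, meaning that $\{P: r\in D_i(S,P)\}$ is closed for all $i,S,r$. The pair $(A,Q)$ is *individually envy-free* if $A_j(i)\in D_i(S_j,Q)$ for all $i,j$. We call such a pair a *start*.

**Definition 2.1** (PSZ, in ordinal form). A solution $(A,P,j^*)$ is **negotiated envy-free (NEF)** if the following hold.

1. *Consensus:* $A_{j^*}(i)\in D_i(\{A_1(i),\dots,A_m(i)\},P)$ for every $i$.
2. For some start $(A,Q)$, we have $\sum_jP(A_j(i))=\sum_jQ(A_j(i))$ for every $i$.

Even one apartment may have no envy-free solution if players ignore money. We therefore use one of two boundary conditions.

**Definition 2.2.** A player is **compensable** if the following holds for all sufficiently large $T$: whenever the highest price in $S$ is $T$ and the lowest is at most $0$, she has a best room in $S$ that costs less than $T$.

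**Definition 2.3.** Suppose all $R_j>0$ and only non-negative price matrices are allowed. A player is **miserly** if, whenever $S$ contains a free room, she has a best room in $S$ that is free.

In a *utility instance*, player $i$ has utility $U_i(r,p)$ for room $r$ at price $p$, and her best rooms are those of highest utility. Each $U_i(r,\cdot)$ is a continuous decreasing bijection of $\mathbb R$, with inverse $\pi_{ir}$. Such players are compensable. Player $i$ is *quasi-linear* if $U_i(r,p)=V_i(r)-p$ for all $r,p$. The instance is *piecewise-linear* if every $U_i(r,\cdot)$ has finitely many linear pieces, listed explicitly with rational data. The *utility vector* of a solution lists the players' utilities in the chosen apartment.

## 3 Existence of Negotiated Envy-Freeness

**Theorem 3.1.** *Suppose preferences are closed, and the players are all compensable or all miserly. Then a start exists, and every start is the start of an NEF solution. In the miserly case, all prices in both are non-negative.*

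Negotiation preserves the total price of each apartment and the total price of each player's rooms. Once prices are bounded on one side, the reachable prices therefore form a *transportation polytope*: a non-empty set consisting of all non-negative $n\times m$ matrices with prescribed row and column sums. The following lemma finds consensus in such a polytope.

**Lemma 3.2.** *Let $K$ be a transportation polytope. For each $i\in[n]$, let $C_{i1},\dots,C_{im}$ be closed subsets of $K$ that cover $K$. Suppose that one of the following holds.*

*(a) For every $X\in K$ and every $i$, some $j$ has $X_{ij}>0$ and $X\in C_{ij}$.*

*(b) For every $X\in K$ and all $i,j$, if $X_{ij}=0$ then $X\in C_{ij}$.*

*Then $\bigcap_iC_{ij}\neq\emptyset$ for some $j$.*

*Proof sketch.* In case (a), we smooth each player's choice into a lottery over apartments. The deviations of these lotteries from their average form a vector field tangent to $K$. The field has a zero, and there all players hold the same lottery. In case (b), we suppose that consensus never occurs and give each apartment a lottery over the players who object to it. At a zero of the analogous field, one player objects to every apartment, which is impossible. Appendix A contains the full proofs of the lemma and the theorem. ∎

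## 4 Optimization

### 4.1 Structure of Negotiated Envy-Free Solutions

Fix a utility instance and a start $(A,Q)$. For $u\in\mathbb R^n$, define
$$z_{ij}(u_i)=Q(A_j(i))-\pi_{i,A_j(i)}(u_i),\qquad \sigma_i(u_i)=\sum_jz_{ij}(u_i),\qquad c_j(u)=\sum_iz_{ij}(u_i).$$
Thus $z_{ij}(u_i)$ is the discount that player $i$ needs in apartment $j$ to reach utility $u_i$. It is a continuous increasing bijection of $\mathbb R$.

**Lemma 4.1.** *There is an NEF solution $(A,P,j^*)$ with start $(A,Q)$ and utility vector $u$ if and only if $\sigma_i(u_i)\ge0$ for all $i$, $c_j(u)\ge0$ for all $j$, and $c_{j^*}(u)=0$.*

*Proof.* Write $E_{ij}=P(A_j(i))-\pi_{i,A_j(i)}(u_i)$. Then $P$ is a price matrix with the same player totals as $Q$ exactly when $E$ has row sums $\sigma_i$ and column sums $c_j$. There is consensus on $j^*$ with utility vector $u$ exactly when $E\ge0$ and column $j^*$ of $E$ vanishes. This proves necessity. For sufficiency, let $\Gamma=\sum_i\sigma_i=\sum_jc_j$ and take $E_{ij}=\sigma_ic_j/\Gamma$, or $E=0$ if $\Gamma=0$. ∎

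Let $\ell_i$ be the root of $\sigma_i$, and let $g(u)=\min_jc_j(u)$. Since $\sum_jc_j(\ell)=0$, we have $g(\ell)\le0$. By the lemma, the NEF utility vectors for this start form the set
$$\{u: u\ge\ell,\ g(u)=0\}.\tag{1}$$

**Corollary 4.2.** *Given a piecewise-linear instance and an envy-free solution for each apartment, an NEF solution can be computed in polynomial time.*

*Proof.* Compute $\ell$, and for each $j$ solve $c_j(\ell+t_j\mathbf 1)=0$. All of these are monotone piecewise-linear equations in one variable. Then $t=\max_jt_j\ge0$, so $\ell+t\mathbf1$ lies in (1). The proof of Lemma 4.1 gives the prices. ∎

For example, suppose $U_i(r,p)=V_i(r)-p-\lambda_i\max\{0,p-b_i\}$, with budgets $b_i\ge0$ and all $\lambda_i\geq 0$ in a fixed finite set. An envy-free solution for one apartment is then computable in polynomial time (Arunachaleswaran et al., 2022; Velez, 2022). Hence so is an NEF solution, for any $n$ and $m$.

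### 4.2 Exact and Approximate Optimization

Optimizing is harder, because the start must be chosen too. Without quasi-linearity, the envy-free prices of an apartment need not form a convex set, and the choice of assignment matters.

As in PSZ, the objective $F(u)$ is the minimum of an explicit list of linear functions of the utility vector. Examples are *maximin*, $\min_iu_i$, and *equitability*, $\min_{i,i'}(u_i-u_{i'})/2$. Let $\mathrm{OPT}$ be the maximum of $F$ over all NEF solutions, and let $s$ be the length of the input.

The input is *normalized* if $|U_i(r,R_j/n)|\le1$ for all $i,j$ and $r\in S_j$, and each linear function has a coefficient vector of $\ell_1$-norm at most $1$. This only fixes the unit of additive error. It can be arranged by rescaling $F$, and rescaling money and utility by a common factor.

**Theorem 4.3.** *Consider a piecewise-linear instance in which $k$ players are not quasi-linear.*

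*(a) An optimal NEF solution can be computed in time $s^{O(km+1)}$.*

*Suppose also that the input is normalized and all slopes lie in $[-L,-1/L]$ for a constant $L\ge 1$. For $\varepsilon\in(0,1/2]$, an NEF solution of value at least $\mathrm{OPT}-\varepsilon$ can be computed deterministically*

*(b) in time $s^{O(1)}\,n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, if $k$ is constant;*

*(c) in time $(s/\varepsilon)^{O(n)}$, for every $k$.*

*Proof sketch.* We divide the envy-free solutions of each apartment into $s^{O(k)}$ convex cells. Once a cell is chosen in every apartment, Lemma 4.1 reduces the problem to linear programming. Trying all choices gives (a), and dynamic programming gives (c).

Part (b) has two cases. If $m$ exceeds a suitable multiple of $\varepsilon^{-2}\log n$, we solve a convex relaxation and round it, and the errors average out across apartments. Otherwise, we show that each apartment has a representative set of cells whose size is independent of $n$. All combinations of representatives can then be tried in polynomial time. In both cases, a repair step based on (1) restores exact fairness. The full proof is in Appendix B. ∎

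### 4.3 Hardness of Optimization

The next theorem shows that the restrictions in Theorem 4.3 are needed.

**Theorem 4.4.** *The following hold for normalized piecewise-linear instances with slopes in $[-2,-1/2]$.*

*(a) Computing a maximin NEF solution is NP-hard, even for $n=4$ and $k=1$.*

*(b) Even for $k=1$, maximin cannot be approximated within additive error $\varepsilon$ in time $\mathrm{poly}(s,1/\varepsilon)$ unless P = NP. Under the Exponential Time Hypothesis (ETH), this cannot be done in time $f(n)(s/\varepsilon)^{o(n/\log n)}$ for any computable $f$.*

*(c) With $k$ unrestricted, approximating equitability within additive error $1/100$ is NP-hard, even for $m=4$.*

*Proof sketch.* For (a) and (b), the no-envy constraints of one player allow each apartment to give a bonus to just one of the others. Balancing the bonuses is a partition problem. For (c), all assignments are envy-free at the same prices, but they lead to different negotiations, and choosing among them encodes three-dimensional matching. The full proof is in Appendix C. ∎

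## 5 Discussion

### 5.1 Limitations

Theorem 3.1 uses a fixed-point argument and gives no efficient algorithm for general ordinal preferences. Our approximation schemes need bounded slopes, and the exponent in the PTAS is too large for practical use. PSZ also prove Pareto optimality and individual rationality for quasi-linear players, and study a strong variant of negotiated envy-freeness. We do not claim that those results extend.

### 5.2 Extensions

It is open whether, for constant $k$, the running time in Theorem 4.3(b) can be improved to $f(\varepsilon)\,s^{O(1)}$. The reduction for Theorem 4.4(c) lets the marginal cost of money depend on the room. A PTAS may therefore still exist when arbitrarily many players have soft budgets.

## A Proofs from Section 3

We use a standard consequence of Brouwer's theorem (cf. Hartman and Stampacchia, 1966).

**Lemma A.1.** *Let $K=\{x\ge0:Mx=b\}$ be non-empty and bounded. Let $G:K\to\ker M$ be continuous, with $G_e(x)\le0$ whenever $x_e=0$. Then $G$ has a zero.*

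*Proof.* Map $x$ to the Euclidean projection of $x-G(x)$ onto $K$. At a fixed point $x$ of this map, $\langle G(x),y-x\rangle\ge0$ for all $y\in K$. The hypotheses give $y=x-tG(x)\in K$ for small $t>0$. Hence $G(x)=0$. ∎

For a closed set $C$ and $\eta>0$, let $\phi_C(x)=\max\{0,\eta-\operatorname{dist}(x,C)\}$, with $\phi_\emptyset=0$.

### A.1 Proof of Lemma 3.2

*Case (a).* Define
$$\Phi_{ij}(X)=\frac{X_{ij}\,\phi_{C_{ij}}(X)}{\sum_{j'}X_{ij'}\,\phi_{C_{ij'}}(X)},\qquad G_{ij}=\Phi_{ij}-\frac1n\sum_{i'}\Phi_{i'j}.$$
The denominators are positive by (a). Every row of $\Phi$ sums to $1$, so every row and column of $G$ sums to $0$. If $X_{ij}=0$, then $\Phi_{ij}=0$ and $G_{ij}\le0$.

By Lemma A.1, all rows of $\Phi(X)$ are equal for some $X$. Some column $j$ is then entirely positive, so $X$ is within distance $\eta$ of $C_{ij}$ for every $i$. Let $\eta\to0$ along a sequence on which $j$ is constant and $X$ converges. The limit lies in $\bigcap_iC_{ij}$.

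*Case (b).* Suppose the conclusion fails. Let $d_{ij}(X)=\min\{1,\operatorname{dist}(X,C_{ij})\}$, with $d_{ij}=1$ if $C_{ij}$ is empty. Every column of $d(X)$ has a positive entry, so we may define
$$\Phi_{ij}=\frac{d_{ij}}{\sum_{i'}d_{i'j}},\qquad G_{ij}=\Phi_{ij}-\frac1m\sum_{j'}\Phi_{ij'}.$$
Again all rows and columns of $G$ sum to $0$. By (b), $G_{ij}\le0$ when $X_{ij}=0$.

By Lemma A.1, all columns of $\Phi(X)$ are equal for some $X$. Some row $i$ is then entirely positive. Thus $X$ lies in none of $C_{i1},\dots,C_{im}$, a contradiction. ∎

### A.2 Proof of Theorem 3.1

We first note that for a miserly player, *every* free room $r\in S$ is best. Indeed, the price matrix is a limit of non-negative price matrices in which $r$ is the only free room, and preferences are closed.

**A start exists.** Preferences within one apartment may depend on prices in another, so we treat all apartments together.

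In the compensable case, take $T\ge\max_j|R_j|$ large enough for Definition 2.2 to apply to all players, and use coordinates $x_r=T-Q(r)$. In the miserly case, use $x_r=Q(r)$. In either case, the price matrices with $x\ge0$ form a product $K$ of simplices. For $r\in S_j$, let $B_{ir}\subseteq K$ be the closed set on which $r\in D_i(S_j,Q)$.

For each $i$ and $j$, we define a probability vector $(\Phi_{ir})_{r\in S_j}$ and then a field $G$.

- *Compensable case.* Let $\Phi_{ir}$ be proportional to $x_r\phi_{B_{ir}}(x)$, and let $G_r=\sum_i\Phi_{ir}-1$. To see that this is well defined, note that if a room of $S_j$ costs $T$, then another costs at most $0$. So there is always a best room with $x_r>0$. If $x_r=0$, then $G_r=-1$.
- *Miserly case.* Let $\Phi_{ir}$ be proportional to $\phi_{B_{ir}}(x)$, and let $G_r=1-\sum_i\Phi_{ir}$. If $x_r=0$, then $\phi_{B_{ir}}(x)$ has the largest possible value $\eta$. So $\Phi_{ir}\ge1/n$ for all $i$, and $G_r\le0$.

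In both cases $G$ sums to $0$ over each apartment, so Lemma A.1 gives a zero $x$. At this point, each apartment's matrix $(\Phi_{ir})$ is doubly stochastic, and its support contains a perfect matching $A_j$. Hence $x$ is within distance $\eta$ of every $B_{i,A_j(i)}$. Let $\eta\to0$ along a sequence on which $A$ is constant and $x$ converges. The limit is a start.

**Every start leads to consensus.** Fix a start $(A,Q)$. We may assume $m\ge2$. Let $C_{ij}$ be the set of price matrices at which $A_j(i)$ is best for player $i$ among $A_1(i),\dots,A_m(i)$.

In the miserly case, use coordinates $X_{ij}=P(A_j(i))$. The non-negative price matrices with the same player totals as $Q$ form a transportation polytope. Condition (b) of Lemma 3.2 holds on it by our first observation.

In the compensable case, take a sufficiently large $T$ that exceeds every price in $Q$ and every total $\sum_jQ(A_j(i))$. Use coordinates $X_{ij}=T-P(A_j(i))$. The price matrices with $X\ge0$ and the same player totals as $Q$ again form a transportation polytope. If one of player $i$'s rooms costs $T$, then another costs at most $0$. She therefore always has a best room with $X_{ij}>0$, which is condition (a).

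In both cases, Lemma 3.2 gives $P$ and $j^*$ such that $(A,P,j^*)$ is NEF. ∎

## B Proof of Theorem 4.3

We subtract $R_j/n$ from each price in apartment $j$, so that all rents are $0$. For part (a), we also normalize the input and let $L$ be any valid slope bound. Throughout, $|U_i(r,0)|\le1$, each $\pi_{ir}$ has slopes in $[-L,-1/L]$, and $F$ is $1$-Lipschitz in the $\ell_\infty$-norm.

Let $N$ be a set of $k$ players such that everyone outside $N$ is quasi-linear. For part (c), we take $N=[n]$ and $k=n$.

We use the following standard fact (see Gal et al., 2017), which follows by summing the no-envy inequalities.

**Fact B.1.** *For quasi-linear values, an assignment that is envy-free at prices $x$ has maximum total value. Every other assignment of maximum total value is also envy-free at $x$, with the same utilities.*

We also need some bounds. Let $q_{ij}$ be the utility of player $i$ in apartment $j$ at a start, and let $H=1+2L^2$. Some room in the apartment costs at most $0$, so $q_{ij}\ge-1$. Some room costs at least $0$. Its occupant has utility at most $1$ and envies nobody, so every room costs at least $-2L$. Thus $q_{ij}\in[-1,H]$. Since $z_{ij}(t)$ has the sign of $t-q_{ij}$, also $\ell_i\in[-1,H]$.

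An NEF utility vector satisfies $u\ge\ell$. Hence each price in the chosen apartment is at most $2L$, and so each is at least $-2nL$. This gives $u_i\in[-1,1+2nL^2]$.

### B.1 Cells and the Exact Algorithm

For $i\in N$, the breakpoints of all the functions $\pi_{ir}$ divide $\mathbb R$ into at most $s$ closed *segments*. To specify a *cell* of apartment $j$, choose a segment and a distinct room for each $i\in N$. Complete this choice to an assignment $A_j$ using one fixed maximum-value matching of the other players to the other rooms. The cell consists of all $(x,q)\in\mathbb R^{S_j}\times\mathbb R^n$ such that

- $\sum_rx_r=0$, and $q_i$ lies in the chosen segment for each $i\in N$;
- $x_r\ge\pi_{ir}(q_i)$ for all $i,r$, with equality when $r=A_j(i)$.

A cell is a polytope whose points are envy-free solutions with prices $x$ and utilities $q$. We discard empty cells. Each apartment has at most $(ns)^k$ cells. A *pattern* is a choice of one cell per apartment.

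Apply Fact B.1 to the players outside $N$ and their rooms. It shows that any start can be moved into a pattern without changing prices, utilities, or the rooms of players in $N$. For $i\notin N$ we have $z_{ij}(u_i)=u_i-q_{ij}$, so this does not change the set (1).

Fix a pattern, an apartment $j^*$, and a segment containing $u_i$ for each $i\in N$. The conditions of Lemma 4.1 are then linear in $u$ and the start jointly. We can therefore *solve* a pattern, meaning find the best NEF solution with a start in it, using at most $ms^k$ linear programs. Solving all of the at most $(ns)^{km}$ patterns proves part (a).

### B.2 Guessing and Repairing

Part (a) covers $k=0$, so assume $k\ge1$. Let $\delta\le1/2$ be the reciprocal of an integer. Fix an optimal solution with utility vector $u^*$, chosen apartment $j^*$, and a start that lies in a pattern.

We guess $j^*$. We also guess the numbers $y_i$ for $i\in N$, and $Y$, obtained by rounding $u_i^*$ and $\sum_{i\notin N}u_i^*$ up to multiples of $\delta$. There are $m(n/\delta)^{O(k)}$ guesses. We try all of them and keep the best solution found, so it suffices to analyze the correct guess. Let
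$$\mathcal U=\Big\{u: u_i=y_i\text{ for }i\in N,\ \sum_{i\notin N}u_i=Y\Big\}.$$
Some $\tilde u\in\mathcal U$ satisfies $u^*\le\tilde u\le u^*+\delta\mathbf1$ and $\|\tilde u-u^*\|_1\le(k+1)\delta$. In particular, $F(\tilde u)\ge\mathrm{OPT}-\delta$.

For a given cell, $c_j(u)=-\sum_i\pi_{i,A_j(i)}(u_i)$ is constant on $\mathcal U$. Call the cell *admissible* if this constant is non-negative and, when $j=j^*$, at most $L(k+1)\delta$. The cells of the optimal start are admissible.

The *profile* of a point $(x,q)$ in a cell is the vector $(v_0,\dots,v_n)$ given by
$$v_i=\begin{cases}\pi_{i,A_j(i)}(q_i)-\pi_{i,A_j(i)}(\min\{y_i,H\})&i\in N,\\ -q_i&i\in[n]\setminus N,\end{cases}\qquad v_0=\sum_{i\in[n]\setminus N}v_i.$$
The profile is affine on each cell, and $|v_i|\le L(H+1)$ for $i\in[n]$.

To control $v_0$, define quasi-linear values $W_i(r)=\pi_{ir}(q_i)$ for $i\in N$ and $W_i(r)=V_i(r)$ otherwise. Under these values, $A_j$ is envy-free at $x$, and the players in $N$ have utility $0$. By Fact B.1, $-v_0$ is the maximum total $W$-value of an assignment. Hence any two profiles of the same apartment satisfy
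$$|v_0-v_0'|\le L\sum_{i\in N}|q_i-q_i'|.\tag{2}$$

For each $j$, let $\bar v^j$ be a convex combination of profiles of apartment $j$. We say that these vectors *support* $u\in\mathcal U$ if
$$\sum_j\bar v_i^j\ge0\quad(i\in N),\qquad mu_i+\sum_j\bar v_i^j\ge0\quad(i\in[n]\setminus N).$$
The profiles of the optimal start support $\tilde u$, because $\min\{\tilde u_i,H\}\ge\ell_i$ for all $i$.

**Lemma B.2.** *Suppose $\bar v^1,\dots,\bar v^m$ support $u\in\mathcal U$, and $F(u)\ge\mathrm{OPT}-\delta$. Suppose a pattern of admissible cells contains points whose profiles $v^j$ satisfy $\|\sum_j(v^j-\bar v^j)\|_\infty\le m\rho$, where $\rho\ge\delta$. Then solving this pattern gives value at least $\mathrm{OPT}-6kL^3\rho$.*

*Proof.* Take these points as the start, and define
$$w_i=y_i+L\rho\quad(i\in N),\qquad w_i=u_i+\frac1m\sum_j(\bar v_i^j-v_i^j)\quad(i\notin N).$$
For $i\in N$, we have $\sigma_i(w_i)\ge\sum_jv_i^j+m\rho\ge0$. For $i\notin N$, we have $\sigma_i(w_i)=mu_i+\sum_j\bar v_i^j\ge0$. Thus $w\ge\ell$. Also $\|w-u\|_\infty\le L\rho$.

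The bound on coordinate $0$ gives $|\sum_{i\notin N}w_i-Y|\le\rho$. Therefore $|c_j(w)-c_j(u)|\le kL^2\rho+\rho$ for every $j$. Admissibility gives $0\le g(u)\le L(k+1)\delta$, so $|g(w)|\le4kL^2\rho$.

If $g(w)\le0$, increase $w$ along $\mathbf1$ until $g$ vanishes. Otherwise, move $w$ toward $\ell$ until $g$ vanishes, which happens because $g(\ell)\le0$. The resulting vector $w'$ lies in (1) and is coordinatewise comparable to $w$. The slope bounds then give $\|w'-w\|_1\le L|g(w)|\le4kL^3\rho$. Hence $F(w')\ge\mathrm{OPT}-\delta-L\rho-4kL^3\rho$, which proves the lemma. ∎

### B.3 Proof of Part (c)

Here $N=[n]$, so $v_0=0$. For each admissible cell and each $e\in\mathbb Z^n$ with entries $O(1/\delta)$, a linear program tests whether the cell has a profile in $\delta e+[0,\delta]^n$. If it does, call $e$ *available* for that apartment.

By dynamic programming over the apartments, list all sums $\sum_je^j$ of available vectors, storing one pattern for each sum. There are $(m/\delta)^{O(n)}$ partial sums at each stage. Solve every stored pattern.

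One listed sum comes from rounding down the profiles of the optimal start. The pattern stored for it satisfies Lemma B.2 with $u=\tilde u$ and $\rho=\delta$. Taking $1/\delta=\lceil6nL^3/\varepsilon\rceil$ proves part (c). ∎

### B.4 Proof of Part (b)

In this subsection, implicit constants depend only on $k$ and $L$. By (2), there is a constant $D$ such that each coordinate of an apartment's profiles varies by at most $D$. Let $p=\lceil\log_2(n+1)\rceil$ and $m_0=4D^2p/\delta^2$.

**Case 1: $m\ge m_0$.** Maximize $F(u)$ over $u\in\mathcal U$ and vectors $\bar v^j$ that support $u$, where $\bar v^j$ ranges over the convex hull of the profiles of admissible cells of apartment $j$. The optimum is at least $F(\tilde u)$.

This is a linear program of polynomial size (Balas, 1998). Each cell $\{\xi:M\xi\le b\}$ receives a weight $\mu\ge0$ and a scaled point satisfying $M\xi\le\mu b$, and the weights in each apartment sum to $1$. A solution expresses $\bar v^j$ as a convex combination of at most one profile per cell.

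Draw $v^j$ from these distributions independently, and let $\Delta=\sum_j(v^j-\bar v^j)$. Symmetrization and Khintchine's inequality give
$$\mathbb E\sum_{i=0}^n\Delta_i^{2p}\le(n+1)(2pmD^2)^p.$$
This expectation, also after conditioning on some of the draws, can be computed exactly in polynomial time. To do so, update the first $2p$ moments of the partial sums using the binomial theorem. Fix the draws one at a time without increasing the conditional expectation. The outcome satisfies $\|\Delta\|_\infty\le2D\sqrt{pm}\le m\delta$, so Lemma B.2 applies with $\rho=\delta$.

**Case 2: $m<m_0$.** We use the following lemma, which is proved below.

**Lemma B.3.** *For each apartment, one can find $O(\delta^{-2k-1})$ admissible cells in time $\mathrm{poly}(s,1/\delta)$ such that every profile of an admissible cell is within $\ell_\infty$-distance $O(\delta)$ of a profile of one of them.*

Solve every pattern formed from these cells. Their number is at most
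$$\big(O(\delta^{-2k-1})\big)^{m_0}=n^{O(\delta^{-2}\log(1/\delta))}.$$
One of them approximates the profile of the optimal start in every apartment. Lemma B.2 applies to it with $u=\tilde u$ and $\rho=O(\delta)$.

In both cases, taking $\delta$ to be a sufficiently small constant multiple of $\varepsilon$ proves part (b). ∎

### B.5 Proof of Lemma B.3

Fix an apartment. A *state* consists of an admissible cell and utilities $(q_i)_{i\in N}$ attained at some point of that cell. A state determines an assignment $A$, the values $W$ from Section B.2, and the profile coordinates $(v_i)_{i\in N}$. Cover the states by $O(\delta^{-2k})$ *classes*, each defined by confining every $q_i$ and $v_i$, for $i\in N$, to a closed interval of length $\delta$.

For a state, let $\Lambda$ be the set of price vectors $x$, of any total, that satisfy
$$x_{A(i)}-x_r\le W_i(A(i))-W_i(r)\quad\text{for all }i,r,\qquad x_{A(i)}=W_i(A(i))\quad\text{for }i\in N.\tag{3}$$
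The points of $\Lambda$ with total $0$ are exactly the prices in the cell with the given utilities for $N$. Since $|W_i(r)|=O(1)$ and $k\ge1$, all coordinates of points of $\Lambda$ are $O(1)$.

Difference constraints are preserved by uniform translation and by coordinatewise maximum and minimum, written $\vee$ and $\wedge$. Hence $\Lambda$ has a least element $a$ and a greatest element $b$. Moreover, for $x\in\Lambda$ and $t\ge0$, it contains $(x-t\mathbf1)\vee a$ and $(x+t\mathbf1)\wedge b$. Put
$$\alpha=-\sum_ra_r\ge0,\qquad\beta=\sum_rb_r\ge0.$$
We now work within one class. Primes refer to a second state in that class, and $\eta=8kL\delta$.

**Step 1: every $x\in\Lambda$ is within $\ell_\infty$-distance $\eta$ of some $x'\in\Lambda'$.** The values $W$ and $W'$ agree outside $N$ and differ by at most $L\delta$ on $N$. Let
$$d_i=\max_r\big(W_i'(r)-x_r\big)-\big(W_i'(A'(i))-x_{A'(i)}\big)\ge0.$$
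The assignment $A'$ maximizes total $W'$-value, so replacing it by $A$ cannot decrease $\sum_id_i$. Since $A$ is envy-free at $x$ under $W$, it follows that $\sum_id_i\le2kL\delta$. For $i\in N$, we have $\max_r(W_i(r)-x_r)=0$. Therefore $|x_{A'(i)}-W_i'(A'(i))|\le L\delta+d_i\le3kL\delta$.

Add a node $o$ with $x_o=0$, and write system (3) for $\Lambda'$ as difference constraints on the rooms and $o$. Represent a constraint $x_r-x_{r'}\le c$ by an arc of length $c$ from $r'$ to $r$. There is no negative cycle, because $\Lambda'\neq\emptyset$.

A simple path enters each room at most once and uses at most two arcs incident to $o$. So $x$ violates the constraints along it by at most $2kL\delta+6kL\delta=\eta$ in total. It follows that
$$\tilde x_r=\min_{r'}\big(x_{r'}+\operatorname{dist}(r',r)\big)$$
satisfies $x_r-\eta\le\tilde x_r\le x_r$ at every node. It also satisfies all the difference constraints. We may therefore take $x'=\tilde x-\tilde x_o\mathbf1$.

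Applying Step 1 in both directions gives $\|a-a'\|_\infty\le\eta$ and $\|b-b'\|_\infty\le\eta$. However, the total of $x'$ may differ from that of $x$ by $n\eta$. The next two steps correct the total without losing a factor of $n$.

**Step 2: choosing representatives.** Fix one state in the class, with extreme elements $\hat a$ and $\hat b$. Write $t^+=\max\{t,0\}$, and let $\omega_r=(\hat b_r-\hat a_r-2\eta)^+$ and $\omega=\sum_r\omega_r$. Every state in the class satisfies
$$(b_r-a_r-4\eta)^+\le\omega_r\le b_r-a_r.\tag{4}$$
In particular, $\alpha+\beta\ge\omega$.

For each $t\in\{0,\delta\omega,2\delta\omega,\dots,\omega\}$, select a state that maximizes $\alpha$ subject to $\beta\ge t$, and one that maximizes $\beta$ subject to $\alpha\ge t$, whenever these exist. This selects $O(1/\delta)$ states per class. We output their cells.

Each selection takes one linear program per cell, since (3) and the class constraints are linear in $x$ and $(q_i)_{i\in N}$ on the cell's segments. For the first selection, the variables are $(q_i)_{i\in N}$ and two points of $\Lambda$. One point must have total at least $t$. The other must have total at most $0$, and we minimize its total. By convexity, $\Lambda$ then contains a point of total $0$, so every feasible choice gives a state. The second selection is symmetric.

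We claim that for every state in the class, some selected state satisfies
$$\alpha'\ge(1-2\delta)\min\{\alpha,\omega\},\qquad\beta'\ge(1-2\delta)\min\{\beta,\omega\}.\tag{5}$$
By symmetry, assume $\beta\ge\omega/2$. The largest grid value $t\le\min\{\beta,\omega\}$ is then at least $(1-2\delta)\min\{\beta,\omega\}$. The first state selected for this $t$ has $\alpha'\ge\alpha$ and $\beta'\ge t$, which proves the claim.

**Step 3: restoring the rent.** Let $x\in\Lambda$ have total $0$. Take a selected state satisfying (5), and take $x'\in\Lambda'$ from Step 1. The point $x^-=(x'-4\eta\mathbf1)\vee a'$ lies in $\Lambda'$ and is within $5\eta$ of $x$. By Step 1 and (4),
$$x_r^--a_r'=(x_r'-a_r'-4\eta)^+\le\min\{x_r-a_r,\ \omega_r\}.$$
Summing gives $\sum_r(x_r^--a_r')\le\min\{\alpha,\omega\}$. By (5), the point $(1-2\delta)x^-+2\delta a'\in\Lambda'$ has total at most $0$. It is within $O(\delta)$ of $x$, because $\Lambda'$ has diameter $O(1)$.

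The symmetric argument, using $(x'+4\eta\mathbf1)\wedge b'$, gives a point of $\Lambda'$ within $O(\delta)$ of $x$ whose total is at least $0$. Some convex combination $x''$ of the two points has total $0$, and so defines a point of the selected cell.

It remains to compare the profiles at $x$ and $x''$. The coordinates $i\in N$ differ by at most $\delta$, by the definition of a class. Coordinate $0$ differs by at most $kL\delta$, by (2). Each remaining coordinate equals $-\max_r(V_i(r)-x_r)$, and so changes by $O(\delta)$. ∎

## C Proof of Theorem 4.4

### C.1 Proof of Parts (a) and (b)

We reduce from the following problem. Given positive integers $a_1,\dots,a_{m-1}\le B$ with sum $hB$, decide whether they can be divided into $h$ parts of sum $B$. This is NP-hard for $h=2$, and strongly NP-hard when $h$ is part of the input (Garey and Johnson, 1979).

Under ETH, bin packing with $h$ bins and unary input $I$ cannot be solved in time $f(h)|I|^{o(h/\log h)}$ (Jansen et al., 2013). Padding with items of size $1$ transfers this bound to our problem.

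**Construction.** Set $a_m=0$ and $M=16mh^2B$. The players are $0,1,\dots,h+1$, so $n=h+2$. Each of the $m$ apartments has rent $0$ and rooms $0,1,\dots,h+1$. For $i\in[h]$ and $j\in[m]$, define
$$\tau_{ij}(x)=\max\{0,\ a_j-|x-4Bi|/2\}.$$
For fixed $j$ and $x$, at most one $i$ has $\tau_{ij}(x)>0$. The utilities in apartment $j$ are as follows.

- Player $i$ has utility $-p$ for room $i$.
- Player $0$'s utility for room $i\in[h]$ is the inverse of $x\mapsto-x-\tau_{ij}(x)$. In particular, it is at most $-p$.
- All other utilities are $-M-p$.

Only player $0$ fails to be quasi-linear, and all slopes lie in $[-2,-1/2]$.

**The NEF utility vectors.** In an envy-free solution of an apartment, each player $i$ does at least as well as she would in room $i$. Total utility is therefore at least $0$. Every assignment other than the identity displaces a quasi-linear player, and has total utility at most $-M$. So every start uses the identity assignment, and
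$$\sum_iq_{ij}=0,\qquad q_{ij}\le q_{0j}+\tau_{ij}(q_{0j})\quad(i\in[h]).\tag{6}$$
The inequalities say that player $0$ does not envy player $i$.

We have $z_{ij}(u_i)=u_i-q_{ij}$, so Lemma 4.1 requires $\sum_iu_i=0$ and $u_i\ge\frac1m\sum_jq_{ij}$. The only NEF utility vector for a start is therefore $u_i=\frac1m\sum_jq_{ij}$. Let $t=(0,B/m,\dots,B/m,-hB/m)$.

**If a partition exists,** set $q_{0j}=4Bi$ when item $j<m$ belongs to part $i$, and set $q_{0m}=-\sum_{j<m}q_{0j}$. Define the other $q_{ij}$ by requiring equality in (6), and price room $i$ of apartment $j$ at $-q_{ij}$. All $|q_{ij}|\le M/2$, so this is a start. Its NEF utility vector is $t$.

**If no partition exists,** consider any start. The sets $\{j:\tau_{ij}(q_{0j})>0\}$, for $i\in[h]$, are disjoint. The items in one of them must sum to at most $B-1$. For this $i$, (6) gives $u_i-u_0\le(B-1)/m$.

The vector $u'=u-t$ then has sum $0$ and satisfies $u_i'-u_0'\le-1/m$. If its least coordinate is $-\gamma$, then $u_0'\le(n-1)\gamma$. Hence $\gamma\ge1/(nm)$.

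**Conclusion.** Subtract $t_i$ from all of player $i$'s utilities, which does not change her preferences. Normalize by dividing money and utility by $2M$. The maximin value is $0$ if a partition exists, and at most $-1/(2Mnm)$ otherwise. The construction has size polynomial in the binary input, so $h=2$ proves (a). For unary input, the gap is inverse polynomial, which proves (b). ∎

### C.2 Proof of Part (c)

We reduce from three-dimensional matching, adapting the encoding of Lenstra et al. (1990). The input consists of disjoint sets $X,Y,Z$ of equal size and triples $\mathcal T\subseteq X\times Y\times Z$. We may assume that every element occurs in a triple. Let $\deg(x)$ be the number of triples containing $x$.

**Construction.** There is one player for each triple, and there are $|\mathcal T|$ dummy players. There are four apartments, named $0,X,Y,Z$, each with rent $0$. Apartment $X$ has $\deg(x)-1$ rooms labeled $x$ for each $x\in X$. Apartments $Y$ and $Z$ have one labeled room for each element of the corresponding set. All remaining rooms are unlabeled.

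Let $w_{ir}=2$ if $i$ is a triple containing the label of $r$, and $w_{ir}=1$ otherwise. For a room $r$ in apartment $j$, set
$$U_i(r,p)=-d_{ij}-p/w_{ir}.$$
Here $d_{iX}=2$ and $d_{iY}=d_{iZ}=1$ for all players, while $d_{i0}=-6$ for triples and $d_{i0}=6$ for dummies.

Within an apartment, everyone strictly prefers a room with a negative price to one with a positive price. The starts are therefore exactly the pairs $(A,0)$ with $A$ arbitrary, and
$$z_{ij}(u_i)=w_{i,A_j(i)}(u_i+d_{ij}).$$

At $u=0$, we have $c_0=0$, the other column sums are positive, and $\sigma_i>0$ for every dummy. For a triple, $\sigma_i(0)$ equals $-2$, plus $2$ if she holds a room with one of her labels in apartment $X$, plus $1$ for each of $Y$ and $Z$ in which she does. Thus $\sigma_i(0)\ge0$ exactly when she holds such a room in $X$, or in both $Y$ and $Z$.

**Correctness.** Suppose a perfect matching exists. Give the matched triples their rooms in $Y$ and $Z$, and give the other triples their rooms in $X$. By Lemma 4.1, $u=0$ is an NEF utility vector.

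Conversely, suppose $\sigma_i(0)\ge0$ for all triples. For every $x$, some triple containing $x$ lacks a room labeled $x$, so she holds her rooms in both $Y$ and $Z$. Choosing one such triple for each $x$ gives a perfect matching.

If there is no perfect matching, then every start has a player with $\sigma_i(0)\le-1$. The slope of $\sigma_i$ is at most $7$, so every NEF utility vector has a coordinate of at least $1/7$. It also has a coordinate of at most $0$, since otherwise every $c_j(u)$ would be positive.

After dividing money and utility by $6$, the input is normalized. The optimal equitability is $0$ if a perfect matching exists, and at most $-1/84$ otherwise. ∎
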